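\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Exact Error and Spectral Phase Transitions for\\ Covariance Estimation in Cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}
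\maketitle

\begin{abstract}
In cryo-electron microscopy (cryo-EM), the variability of a molecule can be studied through the covariance matrix $\Sigma_0$ of its 3D structure, which has to be estimated from noisy 2D projections. Katsevich, Katsevich, and Singer introduced a least-squares estimator $\Sigma_n$ and proved it consistent when the dimension $p$ is fixed and the number of images $n$ grows. They asked what happens when $p$ grows as well. We answer this question for their estimator in their cryo-EM model. For bounded signal energy per image, $\Sigma_n$ is consistent in operator norm exactly when $p/n\to0$. The error is then of order $\sigma^2\sqrt{p/n}$, where $\sigma^2$ is the noise variance. This order is minimax optimal, and at low signal-to-noise ratio the leading constant is $\sqrt2\,\pi$. When $n$ is proportional to $p$, the noise eigenvalues follow a law whose $R$-transform is an explicit cotangent; it is not the Mar\v{c}enko--Pastur law. For random eigenvolumes we find the detection threshold, all eigenvalues above the bulk, and the eigenvector correlations. A strong signal of rank one produces spurious outliers in groups of $5,9,13,\dots$, so counting outliers can overestimate the number of conformations.
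\end{abstract}

\noindent\textbf{Key words.} Cryo-electron microscopy, heterogeneity, covariance estimation, principal component analysis, random matrices, spherical harmonics

\smallskip
\noindent\textbf{AMS subject classifications.} 62H25, 60B20, 92C55, 44A12, 33C55

\section{Introduction}

\subsection{Covariance estimation at growing resolution}

A cryo-EM experiment records noisy tomographic projections of many copies of a molecule, and the copies need not be in the same conformation. The leading eigenvectors of the covariance matrix of the 3D volumes, called eigenvolumes, describe how they differ. Each copy is seen from one direction only, so the sample covariance matrix cannot be formed. Katsevich, Katsevich, and Singer \cite{KKS} replaced it by a least-squares estimator $\Sigma_n$. Their main theorem states that for fixed dimension $p$,
\begin{equation}\label{old}
\E\|\Sigma_n-\Sigma_0\|=O\big(Q(\log n)/\sqrt n\big),
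\end{equation}
where $Q$ is a polynomial bounding the growth of moments. They deduced that $\Sigma_n$ is consistent in the cryo-EM model with uniformly distributed rotations.

In applications $p$ is the cube of the resolution, up to a constant, and it is not small compared with $n$. This leads to the following problem.

\begin{problem}\label{prob}
In the cryo-EM model of \cite{KKS}, let $p$ and $n$ tend to infinity together. Determine when $\Sigma_n$ is consistent and how large its error is. When $\Sigma_0$ has low rank, determine which eigenvalues of $\Sigma_n$ separate from the rest and how accurate the corresponding eigenvectors are.
\end{problem}

Problem \ref{prob} contains the cryo-EM cases of questions 1, 2, and 4 in \cite[Section 2.3]{KKS}. It also bears on the reconstruction algorithm of that paper, which takes the number of conformations to be one more than the number of separated eigenvalues.

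\subsection{Previous work}

\subsubsection{Work on covariance estimation from projections}

And\'en, Katsevich, and Singer \cite{AKS} and And\'en and Singer \cite{AS} made $\Sigma_n$ computable for realistic data. The second paper also introduces eigenvalue shrinkage, motivated by the spiked model for the sample covariance matrix. Recent methods reach higher resolution through regularization or low-rank optimization \cite{GS,YLS}. We know of no theorem giving the limiting spectrum or the exact error of $\Sigma_n$ in the cryo-EM model.

More is known for other observation operators. Operator norm bounds for missing coordinates are proved in \cite{Lou,Abd}. For projections onto uniformly random subspaces, Azizyan, Krishnamurthy, and Singh \cite{Azi} found the minimax rate up to logarithms. The closest result to ours is due to Dobriban, Leeb, and Singer \cite{DLS}, who obtain the limiting spectrum and the phase transition for backprojected data. They assume that the matrices $P_s^TP_s$ commute, where $P_s$ is the $s$th observation operator, and that the backprojected noise has independent entries. Neither assumption holds for tomographic projections.

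\subsubsection{Work in random matrix theory}

Without projections, the answer to Problem \ref{prob} is classical \cite{MP,BBP,Paul}. Sums of independent random matrices with small summands can be compared with Gaussian and free models \cite{BBvH,BvH,BCSvH}. When $n$ is proportional to $p$, however, a single image contributes to $\Sigma_n$ a matrix whose norm is comparable to that of the whole sum, and the limit is not that of a Gaussian model.

Our proofs borrow several ideas. Adding one sample at a time behind a moving barrier is the method of \cite{BSS,SV,CT}. Following a resolvent along a characteristic goes back to Pastur \cite{Pas}; see \cite{vSW} for a martingale version. We count outliers as in \cite{BGN}, and our trace estimate for a compressed multiplication operator is in the spirit of Berezin \cite{Ber}.

\subsection{Our contribution}

We solve Problem \ref{prob} for the estimator exactly as defined in \cite{KKS}, with its empirical normal equations and its estimated mean. First, we replace \eqref{old} by matching upper and lower bounds of order $\sigma^2\sqrt{p/n}$, with no logarithms, and we find the constant at low signal-to-noise ratio (SNR). Second, we identify the limiting eigenvalue distribution. These two results allow any distribution of volumes with bounded signal energy per image. Third, for random eigenvolumes we describe all eigenvalues above the bulk. Besides the expected outliers there are spurious ones, which have no counterpart in the usual spiked model.

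All three results come from one geometric fact. After the normal equations are inverted, the contribution of an image is no longer of rank one. Its eigenvalues are proportional to the Fourier coefficients of $|\sin t|$, which is the triangular area filter of \cite{KKS} restricted to a great circle.

Section \ref{sec:results} states the results, and Section \ref{sec:geom} develops the geometry. Section \ref{sec:proofs} derives the two theorems from three propositions, which are proved in Appendices \ref{app:red}--\ref{app:gen}. Section \ref{sec:disc} discusses what remains open. Appendix \ref{app:fano} proves the minimax lower bound.

\section{The estimator in high dimensions}\label{sec:results}

\subsection{The model and the estimator}

We use the discretization of \cite[Section 5]{KKS}, written in real coordinates since molecules are real-valued. Let $V_k\subset L^2(S^2)$ consist of the restrictions of real homogeneous polynomials of degree $k$. It is spanned by the spherical harmonics of degrees $k,k-2,\dots$, and its dimension is $p_k=(k+1)(k+2)/2$. A volume is an element $u=(u_0,\dots,u_K)$ of the orthogonal direct sum
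\[
V=V_0\oplus\dots\oplus V_K,\qquad p=\dim V=\tbinom{K+3}{3}.
\]
Up to a factor $i^k$, the function $u_k$ is the angular part of the Fourier transform attached to the $k$th radial basis function. If $R\in SO(3)$ has rows $R^1,R^2,R^3$, the projection $P=P(R)$ restricts each $u_k$ to a great circle:
\[
(Pu)_k(\vp)=u_k(\alpha(\vp)),\qquad \alpha(\vp)=R^1\cos\vp+R^2\sin\vp .
\]
The range of $P$ is a fixed subspace of $L^2(0,2\pi)^{K+1}$. We observe $P_s=P(R_s)$ and
\[
I_s=P_sX_s+\sigma e_s,\qquad s=1,\dots,n.
\]
Here the $R_s$ are uniform on $SO(3)$, the $e_s$ are standard Gaussian on the range of $P$, and the $X_s$ are copies of a random volume $X$ with mean $\mu_0$ and covariance $\Sigma_0$. All these variables are independent.

Put $M_s=P_s^TP_s$, $A_n=\frac1n\sum_sM_s$, and $L_n(B)=\frac1n\sum_sM_sBM_s$, and let $L=\E L_n$. The estimators of \cite{KKS} are
\[
\mu_n=A_n^{-1}\frac1n\sum_sP_s^TI_s,\qquad
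\Sigma_n=L_n^{-1}\Big(\frac1n\sum_sP_s^T\big[(I_s-P_s\mu_n)(I_s-P_s\mu_n)^T-\sigma^2\big]P_s\Big).
\]
They are set to zero if $\|A_n^{-1}\|>2\|(\E A_n)^{-1}\|$ or $\|L_n^{-1}\|>2\|L^{-1}\|$, respectively. Scalars stand for multiples of the identity, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius, and nuclear norms.

Throughout, $\sigma>0$ is fixed and, for an arbitrary constant $C_0$,
\begin{equation}\label{regime}
K\to\infty,\qquad n\le K^{C_0},\qquad \eta:=\sqrt{p/n}\to\eta_0\in[0,\infty).
\end{equation}
The law of $X$ may depend on $K$.

\subsection{Consistency and exact error of $\Sigma_n$}

Let $a_j=2/(1-4j^2)$ for $j\in\mathbb Z$. Then
\begin{equation}\label{sine}
2\pi|\sin t|=2\sum_ja_je^{2ijt},\qquad \sum_ja_j=0,\qquad\sum_ja_j^2=\frac{\pi^2}2 .
\end{equation}
For $g>0$ with $2\eta_0g<1$, set $w=\sqrt{1-2\eta_0g}$ and
\begin{equation}\label{Rdef}
h_j(g)=\frac{a_j^2g}{1-\eta_0a_jg},\qquad
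\cR(g)=\sum_jh_j(g)=\frac{\pi\cot(\pi w/2)}{\eta_0w},\qquad z(g)=\frac1g+\cR(g).
\end{equation}
The closed form follows from $\eta_0h_j=2/(w^2-4j^2)-a_j$. For $\eta_0=0$ it is to be read as $\cR(g)=\pi^2g/2$. The function $g^2\cR'(g)=\sum_j\big(a_jg/(1-\eta_0a_jg)\big)^2$ increases from $0$ to $\infty$. Let $g_c$ be the point at which it equals $1$, and put $z_+=z(g_c)$. Thus $z'<0$ on $(0,g_c)$. If $\eta_0=0$, then $g_c=\sqrt2/\pi$ and $z_+=\sqrt2\,\pi$.

\begin{theorem}\label{thm:error}
Suppose that for a constant $\rho$, almost surely,
\begin{equation}\label{energy}
\|P(R)(X-\mu_0)\|\le\rho\sigma\quad\text{for all }R\in SO(3).
\end{equation}
Let $E_n=(\Sigma_n-\Sigma_0)/(\sigma^2\sqrt{p/n})$, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] With probability tending to one, $z_+-\epsilon\le\|E_n\|\le C(\rho,\eta_0)$. Hence $\|\Sigma_n-\Sigma_0\|\to0$ in probability if and only if $n/K^3\to\infty$.
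\item[(ii)] Let $\eta_0=0$ and $\bar\rho=\max(\rho,1/\sqrt2)$. With probability tending to one,
\[
\sqrt2\,\pi-\epsilon\le\|E_n\|\le\pi\Big(\bar\rho+\frac1{2\bar\rho}\Big)+\epsilon .
\]
In particular, $\|E_n\|\to\sqrt2\,\pi$ in probability if $\rho^2\le1/2$.
\item[(iii)] The empirical eigenvalue distribution of $E_n$ converges weakly, in probability, to the compactly supported law $\mathfrak m$ determined by $\int(z(g)-x)^{-1}d\mathfrak m(x)=g$ for $0<g<g_c$. The right endpoint of its support is $z_+$.
\end{enumerate}
If $\|\mu_0\|\le\sigma K^{C_0}$, the bounds in (i) and (ii) also hold for $\E\|E_n\|$ when $K$ is large.
\end{theorem}

No estimator can improve the order of the error, even for two classes.

\begin{proposition}\label{prop:minimax}
Let $\eta_0=0$ and $\rho>0$. There is an absolute constant $c>0$ with the following property for large $K$. For every estimator $\widehat\Sigma$ there is a two-point law of $X$, with mean zero and satisfying \eqref{energy}, under which $\|\widehat\Sigma-\Sigma_0\|\ge c\sigma^2\sqrt{p/n}$ with probability at least $1/2$.
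\end{proposition}

\begin{remark}
The $R$-transform of $\mathfrak m$ is $\cR$, so its free cumulants are $c_m=\eta_0^{m-2}\sum_ja_j^m$ for $m\ge2$. If $\eta_0=0$, it is the semicircle law of variance $\pi^2/2$. If $\eta_0>0$, then $c_2c_4>c_3^2$, whereas every affine image of a Mar\v{c}enko--Pastur law has $c_2c_4=c_3^2$.
\end{remark}

\subsection{High-dimensional PCA with $\Sigma_n$}

We now take a signal of fixed rank $r\ge0$ with random eigenvolumes:
\begin{equation}\label{spike}
X=\mu_0+\sum_{i=1}^r\chi_iv_i .
\end{equation}
The $v_i$ are independent $\mathcal N(0,p^{-1}\mathrm I_p)$ vectors, drawn once for the whole sample, so they are asymptotically orthonormal. The coefficients $\chi_i$ are independent of them, centered, uncorrelated, and uniformly bounded. They may take finitely many values, as in the discrete heterogeneity problem. We assume that $\tau_i^2=\E\chi_i^2$ satisfies $\tau_i^2/(\sigma^2\eta)\to\vt_i\in(0,\infty)$.

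For even $\ell\ge0$ define
\begin{equation}\label{kappa}
\kappa_\ell(g)=\frac1{w^2}\prod_{j=1}^{\ell/2}\frac{(2j-1)^2-w^2}{(2j)^2-w^2}.
\end{equation}
We shall see that $\vt_i\,g\,\kappa_\ell(g)=1$ has at most one solution $g_{i\ell}$ in $(0,g_c)$, and has one for only finitely many pairs $(i,\ell)$. For each such pair, list the number $z(g_{i\ell})$ with multiplicity $2\ell+1$. Arrange the list in decreasing order and continue it by $z_+,z_+,\dots$. Call the resulting sequence $z_{(1)}\ge z_{(2)}\ge\cdots$. For $\ell=0$ the solution exists exactly when
\[
\vt_i>\vt_c:=1/g_c-2\eta_0,\qquad\text{and then}\qquad g_{i0}=1/(\vt_i+2\eta_0).
\]

\begin{theorem}\label{thm:pca}
In the model \eqref{spike}, let $\lambda_k$ be the $k$th largest eigenvalue of $\Sigma_n$, and let $\hat v_1,\hat v_2,\dots$ be corresponding orthonormal eigenvectors. For each fixed $k$ the following limits hold in probability.
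\begin{enumerate}
\item[(i)] $\lambda_k/(\sigma^2\eta)\to z_{(k)}$.
\item[(ii)] If $\vt_i>\vt_c$ and the value $z(g_{i0})$ occurs in the sequence only at position $k$, then
\[
\ip{\hat v_k}{v_i}^2\to\frac{\vt_i}{\vt_i+2\eta_0}\big(1-g_{i0}^2\cR'(g_{i0})\big)>0 .
\]
\item[(iii)] If $\vt_i\le\vt_c$, or if $\vt_i>\vt_c$ and $z_{(k)}\ne z(g_{i0})$, then $\ip{\hat v_k}{v_i}\to0$.
\end{enumerate}
\end{theorem}

For $\eta_0=0$ the threshold is $\vt_c=\pi/\sqrt2$, the outlier is $\vt_i+\pi^2/(2\vt_i)$, and the squared correlation is $1-\pi^2/(2\vt_i^2)$. For $\eta_0>0$ the terms with $\ell\ge2$ give spurious outliers. A molecule with two conformations has $r=1$, yet as its variability grows the number of outliers passes through $0,1,6,15,28,\dots$. The first five spurious outliers appear when $\vt_1$ exceeds $\vt_c(4-w^2)/(1-w^2)$, with $w$ evaluated at $g_c$. As $\eta_0\downarrow0$ this condition becomes $\tau_1^2/\sigma^2>3\pi^2/4$.

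\begin{remark}
The experiments in \cite[Section 7]{KKS} have $p=816$ and $n=10^4$. Our formulas give $g_c\approx0.371$ and the threshold $\tau^2/\sigma^2\approx0.61$. In the notation of that paper, with $N_{\rm res}=17$, this is $\mathrm{SNR}_{\rm het}\approx2\tau^2/(\pi\sigma^2N_{\rm res}^2)\approx0.0013$. The two-class transition reported there lies between $0.001$ and $0.003$. This is only a plausibility check, since those phantoms are not drawn from \eqref{spike}.
\end{remark}

\section{Exploring the projection covariance transform}\label{sec:geom}

From now on $\sigma=1$. The functions in \eqref{Rdef} are formed with the current value $\eta$ in place of $\eta_0$; they converge locally uniformly with their derivatives. The variable $g$ stays in a compact subset of $(0,1/(2\eta_0))$. The constants $c,C$ do not depend on $K$, and $O(\cdot)$, $o(\cdot)$ refer to the operator norm. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(K^{-m})$ for every $m$. We write $\E[\,\cdot\,;\Omega]$ for $\E[\,\cdot\,1_\Omega]$. The variables we truncate have moments polynomial in $K$, so by \eqref{regime} inserting or removing such an event changes $n\E[\,\cdot\,]$ by $O(K^{-m})$. We do this without comment.

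We use four standard tools.
\begin{itemize}
\item[(T1)] \emph{Matrix Freedman inequality} \cite{Tr1}. Suppose a martingale of $d_1\times d_2$ matrices starts at $0$, has increments of norm at most $B$, and has both predictable quadratic variations of norm at most $v$. Its norm ever exceeds $t$ with probability at most $(d_1+d_2)\exp(-t^2/(2v+2Bt/3))$. If $d_1,d_2\le K^C$, it therefore stays below $(\sqrt v+B)\log^2K$ w.o.p.
\item[(T2)] \emph{Gaussian series} \cite[Theorem 4.1.1]{Tr2}. A centered $d_1\times d_2$ matrix $\Gamma$ with jointly Gaussian entries satisfies $(\E\|\Gamma\|)^2\le2\log(d_1+d_2)\max(\|\E\Gamma\Gamma^T\|,\|\E\Gamma^T\Gamma\|)$.
\item[(T3)] \emph{Hypercontractivity} \cite[Chapter 5]{Jan}. For a Hilbert-space-valued polynomial of degree at most two in Gaussian variables, the $L^m$ norm is at most $C_m$ times the $L^2$ norm. So for each $\epsilon>0$ it is w.o.p.\ at most $K^\epsilon$ times its $L^2$ norm.
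\item[(T4)] \emph{Nets.} There is a set of $CK^3$ rotations on which every polynomial of degree at most $2K$ in the entries of $R$ attains at least half its maximum modulus. This follows from Bernstein's inequality for trigonometric polynomials, applied along geodesics.
\end{itemize}

For a random matrix $U$, define the operator $\cC(U)$ by $\ip B{\cC(U)B}=\E\ip BU^2$. If $\cC(U)\preceq\gamma$, then for every matrix $B$, vector $u$, and linear map $\cL$ into matrices,
\begin{equation}\label{flat}
\E\|BUu\|^2\le\gamma\|B\|_F^2\|u\|^2,\qquad
\E[\cL(U)\cL(U)^T]\preceq\gamma\sum_\iota\cL(B_\iota)\cL(B_\iota)^T .
\end{equation}
Here $(B_\iota)$ is an orthonormal basis of a space of matrices containing $U$.

\subsection{Inverting $L$}

Write $M=P^TP$ and $\cK(\alpha,\beta)=1/(2\pi|\alpha\times\beta|)$. By \cite[Section 3.1]{KKS},
\begin{equation}\label{avg}
\E\int f(\alpha(\vp))\,d\vp=\frac12\int_{S^2}f,\qquad
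\E\iint f(\alpha(\vp),\alpha(\vp'))\,d\vp\,d\vp'=\iint_{S^2\times S^2}f\,\cK .
\end{equation}
In particular $\E M=1/2$. Let $\Pi_k$ be the projection onto $V_k$, and let $Z^k_\alpha\in V_k$ be the reproducing kernel, so that $\|Z_\alpha^k\|^2=p_k/4\pi$. A matrix $B$ on $V$ has kernels $B_{kk'}(\alpha,\beta)=\ip{Z^k_\alpha}{BZ^{k'}_\beta}$, and
\[
\ip B{LB}=\sum_{k,k'}\iint B_{kk'}^2\,\cK .
\]
Hence $L\succeq1/2\pi$. Also, $L$ commutes with rotations, with transposition, and with multiplication by $\Pi_k$ on either side. Define the self-adjoint operator $\Phi$ by the same formula with $1/\cK$ in place of $\cK$. The next lemma shows that $L^{-1}$ acts, on average, as multiplication by $1/\cK$.

\begin{lemma}\label{lem:filter}
We have $\|M\|\le CK$ and $L^{-1}\preceq\Phi$. Moreover, put $\mathsf Z=Z^k_\alpha(Z^{k'}_\beta)^T$ and $\cE^{kk'}(\alpha,\beta)=L^{-1}\mathsf Z-2\pi|\alpha\times\beta|\,\mathsf Z$. For every $R$,
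\begin{equation}\label{filter}
\sum_{k,k'}\iint\|\cE^{kk'}(\alpha(\vp),\alpha(\vp'))\|_F^2\,d\vp\,d\vp'\le Cp^2K^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in V_k$, and let $t$ denote latitude relative to the great circle. For fixed $\vp$, the function $u\cos t$ is a trigonometric polynomial of degree $k+1$ whose square is $\pi$-periodic. So $u(\vp,0)^2\le\frac{2k+3}\pi\int_{-\pi/2}^{\pi/2}u^2\cos t\,dt$, and integration in $\vp$ gives $\|M\|\le CK$.

If $B'=L^{-1}B$, the Cauchy--Schwarz inequality gives $\ip B{B'}^2\le\ip B{\Phi B}\ip{B'}{LB'}$. This proves $L^{-1}\preceq\Phi$.

The left side of \eqref{filter} does not depend on $R$, so we may average it using \eqref{avg}. Let $\int$ denote summation over $k,k'$ and integration over $\alpha,\beta$. For an operator $\mathcal O$ on matrices, $\int\cK^m\ip{\mathsf Z}{\mathcal O\mathsf Z}$ equals $\tr\mathcal OL$, $\tr\mathcal O$, $\tr\mathcal O\Phi$ for $m=1,0,-1$. The left side of \eqref{filter} is therefore $\tr\Phi-\tr L^{-1}$. Since $\tr(\Phi-L^{-1})L(\Phi-L^{-1})\ge0$, it is at most
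\begin{equation}\label{berezin}
\tr\Phi L\Phi-\tr\Phi=\int\cK\,\big(\|\Phi\mathsf Z\|_F^2-\cK^{-2}\|\mathsf Z\|_F^2\big).
\end{equation}

To bound this, write $Z_\alpha^k=Z'+Z''$, where $Z''$ is the harmonic component of degree $k$ and $Z'\in V_{k-2}$. Let $f(\alpha')=|\alpha\times\alpha'|^2$. Then $fZ'\in V_k$, so $\ip{fZ'}{Z^k_\alpha}=f(\alpha)Z'(\alpha)=0$. As $\|Z''\|^2=(2k+1)/4\pi$, we get
\[
\ip{fZ^k_\alpha}{Z^k_\alpha}\le\|Z''\|\,\|Z_\alpha^k\|\le C(k+1)^{-1/2}\|Z^k_\alpha\|^2 .
\]
Under the probability density $(Z_\alpha^k)^2/\|Z^k_\alpha\|^2$, the mean distance to $\{\pm\alpha\}$ is thus at most $C(k+1)^{-1/4}$. Now $\Phi\mathsf Z$ is an orthogonal projection of the function $Z_\alpha^k(\alpha')Z_\beta^{k'}(\beta')/\cK(\alpha',\beta')$, and $\cK^{-2}$ is Lipschitz and even in each variable. So the bracket in \eqref{berezin} is at most $Cp_kp_{k'}\big((k+1)^{-1/4}+(k'+1)^{-1/4}\big)$. Since $\cK$ is integrable, \eqref{filter} follows.
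\end{proof}

\subsection{The contribution of one image}\label{sec:one}

Let $\xi$ be a random volume, independent of $R$ and $e$, with $\|P(R)\xi\|\le\rho$ for all $R$. The main example is $\xi=X-\mu_0$, but we do not assume that $\xi$ is centered. Put
\[
b=P^Te+M\xi,\qquad W=bb^T-\E[bb^T\mid R],\qquad Y=(np)^{-1/2}L^{-1}W .
\]
The matrix $W$ is the sum of $P^Tee^TP-M$, the matrix $P^Te\,\xi^TM$, its transpose, and $M(\xi\xi^T-\E\xi\xi^T)M$. We write accordingly
\[
Y=Y^{ee}+Y^{e\xi}+(Y^{e\xi})^T+Y^{\xi\xi}.
\]
Each of the four pieces $W'$ of $W$ satisfies $\E[\ip B{W'}^2\mid R]\le C\|PBP^T\|_F^2$. Hence $\cC(W')\preceq CL$, and
\begin{equation}\label{covY}
\cC(Y),\ \cC(Y^{ee}),\ \cC(Y^{e\xi})\preceq\frac C{np},\qquad \|Y^{\xi\xi}\|_F^2\le\frac{CK^2}{np}\le\frac C{nK}.
\end{equation}

\begin{lemma}\label{lem:var}
We have $n\E Y^2\preceq(1+2\rho^2)\pi^2/2+o(1)$.
\end{lemma}

\begin{proof}
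By \eqref{covY} we may drop $Y^{\xi\xi}$. What remains of $W$ satisfies $\E\ip BW^2\le(2+4\rho^2)\ip B{LB}$ for symmetric $B$. Let $u$ be a unit vector, and let $(y_\iota)$ be the union of orthonormal bases of the $V_k$. Applying $L^{-1}\preceq\Phi$ to the symmetric part of $y_\iota u^T$ gives
\[
n\E\|Yu\|^2\le\frac{1+2\rho^2}p\sum_\iota\Big(\ip{y_\iota u^T}{\Phi(y_\iota u^T)}+\ip{y_\iota u^T}{\Phi(uy_\iota^T)}\Big)+o(1).
\]
The first terms sum to $p\pi^2/2$, because the average of $2\pi|\alpha\times\beta|$ over $\alpha$ is $\pi^2/2$. For $y_\iota\in V_k$ the second term is at most $2\pi\|u_k\|^2$. These terms sum to at most $2\pi p_K=o(p)$.
\end{proof}

Extend $e$ to a white noise on $L^2(0,2\pi)^{K+1}$, which does not change $P^Te$. Let $\phi_0=1$, and for $j\ge1$ let $\phi_j=\sqrt2\cos2j\vp$ and $\phi_{-j}=\sqrt2\sin2j\vp$. Define
\[
x_j=\sqrt{2/p}\;P^T(\phi_je)=\sqrt{2/p}\,\sum_k\int\phi_j(\vp)Z^k_{\alpha(\vp)}\,e_k(d\vp).
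\]
Given $R$, these vectors are jointly Gaussian, and
\begin{equation}\label{xcov}
\E[\ip{x_i}{x_j}\mid R]=\delta_{ij},\qquad \E[x_jx_j^T+x_{-j}x_{-j}^T\mid R]=\frac4pM\preceq\frac C{K^2}.
\end{equation}
For a deterministic matrix $A$, the conditional variance of $x_i^TAx_j$ is thus at most $C\|A\|^2/K^2$. By (T3), for deterministic $A$ and $y$, w.o.p.
\begin{equation}\label{quad}
\big|x_i^TAx_j-\E[x_i^TAx_j\mid R]\big|\le K^{-1/2}\|A\|,\qquad|\ip{x_j}y|\le K^{-1/2}\|y\| .
\end{equation}
Unless stated otherwise, the indices of the $x_j$ range over $|j|\le K$. Set $\ve=K^{-1/18}$.

\begin{lemma}\label{lem:one}
The following event $\Omega_0$ holds w.o.p.:
\[
\Big\|Y^{ee}-\eta\sum_ja_jx_jx_j^T\Big\|_F\le\eta\ve^2,\qquad\max_{i,j}|\ip{x_i}{x_j}-\delta_{ij}|\le\ve^2 .
\]
\end{lemma}

\begin{proof}
The second bound follows from \eqref{xcov} and \eqref{quad}. Given $R$, the matrix $(p/\eta)Y^{ee}$ is the double Wiener integral of $L^{-1}\mathsf Z$ over the great circle. Replace this integrand by $2\pi|\sin(\vp-\vp')|\,\mathsf Z$. By \eqref{filter}, the integral changes by at most $CpK^{-1/8}$ in $L^2$. By \eqref{sine}, the new integral is
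\[
p\sum_{j\in\mathbb Z}a_j\big(x_jx_j^T-\E[x_jx_j^T\mid R]\big)=p\sum_{j\in\mathbb Z}a_jx_jx_j^T ,
\]
where we used \eqref{xcov} and $\sum a_j=0$. The terms with $|j|>K$ contribute at most $Cp/K$ in $L^2$. Now apply (T3).
\end{proof}

On $\Omega_0$ we have $\|P^Te\|\le\sqrt p$, and always $\|M\xi\|\le C\sqrt K$. Hence on $\Omega_0$,
\begin{equation}\label{Ysize}
\|Y\|_F\le C\eta,\qquad\|Y-Y^{ee}\|_F\le C\eta/K,\qquad\|Y\|\le\eta(2+C\ve^2).
\end{equation}
For the last bound, note that $\sum a_jx_jx_j^T$ has the same nonzero eigenvalues as the matrix $(a_i\ip{x_i}{x_j})$, whose absolute column sums are at most $2+C\ve^2$. Multiplying out and using $\sum|a_j|<\infty$, we also find on $\Omega_0$ that
\begin{equation}\label{Q}
Q:=(1-gY)^{-1}=1+\sum_j\omega_jx_jx_j^T+O(\ve^2),\qquad\omega_j=\frac{\eta ga_j}{1-\eta ga_j}.
\end{equation}
The matrix analogue of $\cR(g)$ is
\[
\Xi(g)=n\E[gYQY;\Omega_0].
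\]
By Lemma \ref{lem:var}, $0\preceq\Xi(g)\preceq Cg$ and $0\preceq\Xi'(g)\preceq C$. Let $Q^{ee}$ and $\Xi^{ee}$ be the same objects for $\xi=0$.

\begin{lemma}\label{lem:Xi}
We have
\[
\|\Xi^{ee}-\cR(g)\|_F^2\le Cp\ve^2,\qquad\sup_R\|(\Xi-\cR(g))P^T\|_F^2\le Cp\ve^2 .
\]
If $g<g_c$ is fixed and $K$ is large, then $z(g)-\Xi^{ee}\succeq1/(2g)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:one} and \eqref{Q}, $gY^{ee}Q^{ee}Y^{ee}$ differs from $\eta^2\sum_jh_jx_jx_j^T$ by at most $C\eta^2\ve^2$ in nuclear norm. Taking expectations and using \eqref{xcov}, we obtain $\|\Xi^{ee}-\cR(g)\|_1\le Cp\ve^2$. The operator norm is bounded, so the first claim follows. Since $\Xi^{ee}$ commutes with rotations, $\|(\Xi^{ee}-\cR(g))P^T\|_F^2$ is independent of $R$ and equals $\frac12\|\Xi^{ee}-\cR(g)\|_F^2$.

With $\Delta=Y-Y^{ee}$ we have
\[
YQY-Y^{ee}Q^{ee}Y^{ee}=\Delta QY+Y^{ee}Q^{ee}\Delta+gY^{ee}Q^{ee}\Delta QY .
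\]
Apply $n\E[\,\cdot\,;\Omega_0]$. The first two terms have Frobenius norm at most $C\sqrt K$, by \eqref{Ysize} and the inequality $\|\E UU'\|_F^2\le\|\E UU^T\|\,\E\|U'\|_F^2$. The third has operator norm at most $C/K$, so its Frobenius norm is also at most $C\sqrt K$. Thus $\|(\Xi-\Xi^{ee})P^T\|_F^2\le CK^2\le Cp\ve^2$, which proves the second claim.

Finally, \eqref{Ysize} gives $Q^{ee}\preceq w^{-2}+o(1)$. By Lemma \ref{lem:var}, $\Xi^{ee}\preceq\frac{\pi^2}8h_0+o(1)$, where $h_0=4g/w^2$. We have $\cR\ge h_0$ and $gh_0\le g^2h_0'\le g^2\cR'<1$. Hence $z(g)-\Xi^{ee}\succeq(2-\pi^2/8)/g-o(1)$, and $2-\pi^2/8>1/2$.
\end{proof}

The last claim is needed because \eqref{filter} holds only on average. It ensures that the exceptional directions, on which $L^{-1}$ is far from the filter, create no outliers above the bulk.

\section{Using the geometry to determine the spectrum}\label{sec:proofs}

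\subsection{Three propositions}

Let $(R_s,e_s,\xi_s,Y_s)$ be independent copies of the objects in Section \ref{sec:one}, and let $H=\sum_{s=1}^nY_s$. For a family of images $J=(J_s)$ define
\[
F(J)=L_n^{-1}\Big(\frac1n\sum_sP_s^T(J_sJ_s^T-1)P_s\Big),
\]
and for $d\in V$ write $J+Pd=(J_s+P_sd)$. The first proposition reduces $F$ to a sum of independent matrices.

\begin{proposition}\label{prop:red}
Let $J_s=P_s\xi_s+e_s$. W.o.p., neither estimator is set to zero, $\|A_n-\frac12\|\le CK^{-1}\log^2K$, and
\[
F(J)=\E\xi\xi^T+\eta H+o(\eta).
\]
Moreover, $F(J+Pd)-F(J)-dd^T$ is linear in $d$, and w.o.p.\ its Frobenius norm is at most $C\eta\sqrt K\log^2K\,\|d\|$ for all $d$ simultaneously.
\end{proposition}

The second says that $H$ may be replaced by $\Xi(g)$ inside a resolvent.

\begin{proposition}\label{prop:res}
Fix $g>0$ with $2\eta_0g<1$ and $z'(g)\le-c$. Let $D$ be a deterministic symmetric matrix of bounded rank and norm such that $z(g)-D-\Xi(g)\succeq c$. Then $z(g)-D-H\succ0$ w.o.p. Its inverse $G$ satisfies
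\[
p^{-1}\tr G\to g,\qquad u^T\big(G-(z(g)-D-\Xi(g))^{-1}\big)u\to0
\]
in probability, for any deterministic unit vectors $u$. The same holds for $-H$ if $Y,\eta$ are replaced by $-Y,-\eta$ in the definitions of $\Xi$ and $z$.
\end{proposition}

The third evaluates $\Xi(g)$ for random eigenvolumes. For an even function $f$ on $S^2$, let $\cT_f$ act on each $V_k$ as multiplication by $f$ followed by projection onto $V_k$. Let $f_{\ell m}$, with $\ell$ even and $|m|\le\ell$, be the real spherical harmonics scaled so that $\int f_{\ell m}^2=4\pi$. With $\mathsf P_\ell$ the Legendre polynomial, put
\[
\psi_\ell(g)=\frac12\sum_{j\in\mathbb Z}\pi_{\ell j}h_j(g),\qquad \pi_{\ell j}=\frac1\pi\int_0^\pi\mathsf P_\ell(\cos t)\cos2jt\,dt .
\]
The Fourier coefficients $\pi_{\ell j}$ of $\mathsf P_\ell(\cos t)$ are nonnegative and sum to one, so $\psi_\ell$ is positive and increasing. By dominated convergence, $\psi_\ell\to0$ as $\ell\to\infty$, uniformly in $K$ and locally uniformly in $g$.

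\begin{proposition}\label{prop:gen}
Let $\xi=\sum_{i\le r}\chi_iv_i$, with $v_i$ as in \eqref{spike} and with uniformly bounded $\chi_i$ satisfying $\E\chi_i\chi_{i'}=t_i\delta_{ii'}$. Condition on the $v_i$, fix $g$ and $\ell_0$, and put $v_{i\ell m}=\cT_{f_{\ell m}}v_i$. With probability tending to one over the $v_i$, the following hold.
\begin{enumerate}
\item[(a)] $\sup_R\|Pv_i\|^2\le2$ for each $i$.
\item[(b)] The $v_{i\ell m}$ with $\ell\le\ell_0$ are orthonormal up to $o(1)$, and $\Xi^{ee}v_{i\ell m}=\cR(g)v_{i\ell m}+o(1)$.
\item[(c)] $\big\|\Xi-\Xi^{ee}-\sum_{i}\sum_{\ell\le\ell_0}\sum_mt_i\psi_\ell\,v_{i\ell m}v_{i\ell m}^T\big\|\le C\sup_{\ell>\ell_0}\psi_\ell+o(1)$, with $C$ independent of $\ell_0$.
\end{enumerate}
In addition, $\kappa_\ell=1_{\ell=0}+\eta\psi_\ell$.
\end{proposition}

The last identity justifies the claims about $g_{i\ell}$ made after \eqref{kappa}.

\subsection{Accounting for the estimated mean}

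The error $\mu_n-\mu_0$ has norm of order $\eta$, so it cannot be ignored when $\eta_0>0$. We handle it by convexity. Take $\xi_s=X_s-\mu_0$ and write $\mu_n-\mu_0=d_0+d_1$, where
\[
d_0=A_n^{-1}\frac1n\sum_sP_s^Te_s,\qquad d_1=A_n^{-1}\frac1n\sum_sM_s\xi_s .
\]
Given the rotations, $d_0$ is Gaussian with covariance $A_n^{-1}/n$, so $\|d_0\|\le C\eta$ w.o.p. By (T1), $\|d_1\|\le C\sqrt{K/n}\log^2K\le C\eta K^{-1}\log^2K$ w.o.p. For real $\lambda$ define
\[
\Sigma(\lambda)=F\big(J+(\lambda-1)Pd_0\big).
\]
Since $\Sigma_n=F(J-Pd_0-Pd_1)$, Proposition \ref{prop:red} gives, w.o.p.,
\begin{equation}\label{mean1}
\Sigma_n=\Sigma(0)+o(\eta),\qquad\|\Sigma_n-\Sigma(1)\|_F=o(\eta\sqrt p).
\end{equation}
It also shows that $\Sigma(\lambda)-\lambda^2d_0d_0^T$ is affine in $\lambda$. In particular,
\begin{equation}\label{mean2}
\Sigma(0)=\tfrac12\big(\Sigma(1)+\Sigma(-1)\big)-d_0d_0^T .
\end{equation}

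The family $(P_sd_0)$ is the orthogonal projection of $(e_s)$ onto the subspace $\{(P_sd):d\in V\}$. Passing to $\Sigma(\lambda)$ multiplies this component of the noise by $\lambda$. Comparing covariances, we see that for $|\lambda|\ge1$, conditionally on the rotations and volumes,
\begin{equation}\label{mean3}
\Sigma(\lambda)\text{ has the law of }F(J+Pd),\qquad d=\sqrt{(\lambda^2-1)/n}\;A_n^{-1/2}\zeta,
\end{equation}
where $\zeta$ is an independent standard Gaussian vector. In particular, $\Sigma(-1)$ and $\Sigma(1)=F(J)$ have the same law.

\subsection{Proof of Theorem \ref{thm:error}}

We first prove the statements with $H$ in place of $E_n$. For small fixed $g$ we have $z(g)-\Xi(g)\succeq1/g-Cg>0$, for both choices of sign. Proposition \ref{prop:res} with $D=0$ then gives $\|H\|\le C(\rho,\eta_0)$ w.o.p.

If $\eta_0=0$, then $Q=1+o(1)$. By Lemma \ref{lem:var}, for both signs,
\[
z(g)-\Xi(g)\succeq1/g-\pi^2\rho^2g-o(1).
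\]
So Proposition \ref{prop:res} applies for every $g<\min(g_c,1/(\pi\rho))=1/(\pi\bar\rho)$. Taking $g$ close to this value gives the upper bound in (ii), w.o.p.

Next let $\xi=0$. By Lemma \ref{lem:Xi}, Proposition \ref{prop:res} applies for all $g<g_c$. Every subsequence has a further subsequence along which its conclusions hold almost surely for all rational $g<g_c$, and along which $\|H\|$ is eventually bounded. Any limit point $\mathfrak m$ of the eigenvalue distributions is then compactly supported in $(-\infty,z_+]$ and satisfies $\int(z(g)-x)^{-1}d\mathfrak m=g$. This identity determines $\mathfrak m$, so the distributions converge. Because $z'(g_c)=0$, the Stieltjes transform of $\mathfrak m$ has unbounded derivative at $z_+$. Hence $z_+$ lies in the support.

For general $\xi$, independence and \eqref{Ysize} give $\E\|H-\sum_sY_s^{ee}\|_F^2\le CK=o(p)$. By the Hoffman--Wielandt inequality the limit law is unchanged.

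We now pass to $E_n$. Proposition \ref{prop:red} gives $\Sigma(1)=\Sigma_0+\eta H+o(\eta)$. Part (iii) follows from \eqref{mean1} and the Hoffman--Wielandt inequality, and it implies the lower bounds in (i) and (ii). The upper bounds hold w.o.p.\ by \eqref{mean1}--\eqref{mean3}, since $\|d_0\|^2/\eta\le C\eta$. Finally, if $\|\mu_0\|\le K^{C_0}$, the cutoffs in the definition of the estimators give $\E\|E_n\|^2\le K^C$. The bounds therefore pass to the expectation. \qed

\subsection{Proof of Theorem \ref{thm:pca}}

\emph{Step 1: counting outliers.} Consider the setting of Proposition \ref{prop:gen} with convergent $t_i$. Let $\vt_i\ge0$ be arbitrary, not necessarily related to $t_i$, and put
\[
H_\vt=H+\sum_i\vt_iv_iv_i^T,\qquad\Theta_{i\ell}(g)=g\big(\vt_i1_{\ell=0}+t_i\psi_\ell(g)\big).
\]
Fix $g<g_c$ such that no $\Theta_{i\ell}(g)$ tends to $1$. This excludes only finitely many $g$. Let $U$ be the matrix whose columns are the $v_{i\ell m}$ with $\Theta_{i\ell}(g)>1$. Choose a constant $c_0>\max\Theta_{i\ell}(g)/g$, and put $D=\sum_i\vt_iv_iv_i^T-c_0UU^T$.

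Take $\ell_0$ large, and recall that $v_{i00}=v_i$. By Proposition \ref{prop:gen} and Lemma \ref{lem:Xi}, up to an arbitrarily small error in norm, $z(g)-D-\Xi(g)$ has the following form. Each $v_{i\ell m}$ with $\ell\le\ell_0$ is an eigenvector with eigenvalue $(1-\Theta_{i\ell})/g$, increased by $c_0$ if it is a column of $U$. On the orthogonal complement the matrix is at least $1/(2g)$. All these numbers are bounded below by a positive constant independent of $\ell_0$.

Proposition \ref{prop:res} therefore applies. By polarization, $c_0U^TGU$ is close to the diagonal matrix with entries
\[
\frac{c_0}{c_0+(1-\Theta_{i\ell})/g}>1 .
\]
Since $G\succ0$, the number of negative eigenvalues of $z(g)-H_\vt=G^{-1}-c_0UU^T$ equals the number of eigenvalues of $c_0U^TGU$ above $1$. So with probability tending to one, $H_\vt$ has exactly
\[
\sum_{i,\ell}(2\ell+1)\,1_{\Theta_{i\ell}(g)>1}
\]
eigenvalues above $z(g)$. The limit law $\mathfrak m$ shows that its $k$th eigenvalue is at least $z_+-o(1)$. As $z$ decreases and $\Theta_{i\ell}$ increases, the $k$th eigenvalue converges to the number $z_{(k)}$ built from the limiting equations $\Theta_{i\ell}(g)=1$. When $t_i\to\eta_0\vt_i$, these are the equations $\vt_ig\kappa_\ell(g)=1$.

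\emph{Step 2: the estimated mean.} Return to \eqref{spike}, so that $t_i=\tau_i^2\to\eta_0\vt_i$. Let $f(\lambda)$ be the sum of the $k$ largest eigenvalues of $\Sigma(\lambda)/\eta$. This sum is a convex and monotone function of the matrix, and $\Sigma(\lambda)-\lambda^2d_0d_0^T$ is affine. Hence $f$ is convex. By Step 1 and Proposition \ref{prop:red}, both $f(1)$ and $f(-1)$ converge to $f_\infty=z_{(1)}+\dots+z_{(k)}$.

Fix $\lambda>1$. By Proposition \ref{prop:red}, replacing $A_n^{-1/2}$ by $\sqrt2$ in \eqref{mean3} changes $F(J+Pd)$ by $o(\eta)$. After this replacement, $d=\chi_{r+1}v_{r+1}$, where $v_{r+1}=\zeta/\sqrt p$ is a further random eigenvolume and $\chi_{r+1}=\eta\sqrt{2(\lambda^2-1)}$ is constant. The other $\chi_i$ are centered, so $\E\chi_i\chi_{r+1}=0$. Step 1 thus applies with $\vt_{r+1}=2\eta_0(\lambda^2-1)$. If $\lambda$ is close to $1$, this component adds no outlier, and $f(\lambda)\to f_\infty$ as well. Convexity gives
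\[
f(1)-\frac{f(\lambda)-f(1)}{\lambda-1}\le f(0)\le\frac{f(1)+f(-1)}2 .
\]
So $f(0)\to f_\infty$ for every $k$. Together with \eqref{mean1}, this proves (i).

\emph{Step 3: eigenvectors.} Let $S_k(x)$ be the sum of the $k$ largest eigenvalues of $\Sigma_n/\eta+xv_iv_i^T$. Steps 1 and 2 give its limit for $x$ near $0$: one replaces $\vt_i$ by $\vt_i+x$ and keeps $t_i$ fixed. The function $S_k$ is convex, and $\sum_{k'\le k}\ip{\hat v_{k'}}{v_i}^2$ is a subgradient at $0$. This subgradient therefore converges to the derivative of the limit whenever that derivative exists.

Only the entry $z(g_{i0})$ depends on $x$, through the equation $\vt_i+x=1/g-2t_ig/w^2$. Its derivative at $x=0$ is
\[
\frac{1-g^2\cR'(g)}{1+2t_ig^2/w^4}=\frac{1-g^2\cR'(g)}{1+2\eta_0/\vt_i},\qquad g=g_{i0},
\]
because in the limit $g\vt_i=w^2$ and $t_i=\eta_0\vt_i$. This expression vanishes at $\vt_i=\vt_c$. In each case listed in (ii) and (iii), the limits of $S_k$ and $S_{k-1}$ are differentiable at $0$. Subtracting their derivatives finishes the proof. \qed

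\section{Discussion}\label{sec:disc}

We have shown that the estimator of \cite{KKS} attains the optimal rate in its cryo-EM model, and we have described its spectrum when the number of images is proportional to the dimension. The edge $\sigma^2\eta z_+$ gives an explicit cutoff for deciding that variability is present. Counting the eigenvalues above it recovers the rank only in an intermediate range of SNR. Below this range true eigenvalues are absorbed by the bulk, and above it spurious ones appear.

The results have limitations. They concern uniform viewing directions and white Gaussian noise, without a contrast transfer function, whereas \eqref{old} allows general observation operators in fixed dimension. The formulas in Theorem \ref{thm:pca} are proved for isotropic random eigenvolumes, and we expect them to change when the Fourier energy favors some directions. We have not studied eigenvalues below the bulk. The fluctuations of the largest eigenvalue, which are question 3 of \cite[Section 2.3]{KKS}, also remain open.

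\begin{thebibliography}{99}\small
\bibitem{Abd} P. Abdalla, \emph{Covariance estimation under missing observations and $L_4$--$L_2$ moment equivalence}, arXiv:2305.12981.
\bibitem{AKS} J. And\'en, E. Katsevich, and A. Singer, \emph{Covariance estimation using conjugate gradient for 3D classification in cryo-EM}, arXiv:1412.0985.
\bibitem{AS} J. And\'en and A. Singer, \emph{Structural variability from noisy tomographic projections}, SIAM J. Imaging Sci., 11 (2018).
\bibitem{Azi} M. Azizyan, A. Krishnamurthy, and A. Singh, \emph{Extreme compressive sampling for covariance estimation}, IEEE Trans. Inform. Theory, 64 (2018).
\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab., 33 (2005).
\bibitem{BBvH} A. Bandeira, M. Boedihardjo, and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math., 234 (2023).
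\bibitem{BCSvH} A. Bandeira, G. Cipolloni, D. Schr\"oder, and R. van Handel, \emph{Matrix concentration inequalities and free probability II}, arXiv:2406.11453.
\bibitem{BSS} J. Batson, D. Spielman, and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012).
\bibitem{BGN} F. Benaych-Georges and R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math., 227 (2011).
\bibitem{Ber} F. Berezin, \emph{Covariant and contravariant symbols of operators}, Math. USSR Izv., 6 (1972).
\bibitem{BvH} T. Brailovskaya and R. van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal., 34 (2024).
\bibitem{CT} D. Chafa\"i and K. Tikhomirov, \emph{On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence}, Probab. Theory Related Fields, 170 (2018).
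\bibitem{DLS} E. Dobriban, W. Leeb, and A. Singer, \emph{Optimal prediction in the linearly transformed spiked model}, Ann. Statist., 48 (2020).
\bibitem{GS} M. Gilles and A. Singer, \emph{Cryo-EM heterogeneity analysis using regularized covariance estimation and kernel regression}, Proc. Natl. Acad. Sci. USA, 122 (2025).
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KKS} E. Katsevich, A. Katsevich, and A. Singer, \emph{Covariance matrix estimation for the cryo-EM heterogeneity problem}, SIAM J. Imaging Sci., 8 (2015); arXiv:1309.1737.
\bibitem{Lou} K. Lounici, \emph{High-dimensional covariance matrix estimation with missing observations}, Bernoulli, 20 (2014).
\bibitem{MP} V. Mar\v{c}enko and L. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR Sb., 1 (1967).
\bibitem{Pas} L. Pastur, \emph{The spectrum of random matrices}, Teoret. Mat. Fiz., 10 (1972).
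\bibitem{Paul} D. Paul, \emph{Asymptotics of sample eigenstructure for a large dimensional spiked covariance model}, Statist. Sinica, 17 (2007).
\bibitem{SV} N. Srivastava and R. Vershynin, \emph{Covariance estimation for distributions with $2+\varepsilon$ moments}, Ann. Probab., 41 (2013).
\bibitem{Tr1} J. Tropp, \emph{Freedman's inequality for matrix martingales}, Electron. Commun. Probab., 16 (2011).
\bibitem{Tr2} J. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn., 8 (2015).
\bibitem{vSW} P. von Soosten and S. Warzel, \emph{Random characteristics for Wigner matrices}, arXiv:1906.10677.
\bibitem{YLS} R. Yadgar, R. Lederman, and Y. Shkolnisky, \emph{SOLVAR: Fast covariance-based heterogeneity analysis with pose refinement for cryo-EM}, arXiv:2602.17603.
\end{thebibliography}

\appendix

\section{Replacing $L_n$ by $L$}\label{app:red}

Here we prove Proposition \ref{prop:red}. Since $0\preceq M_s\preceq CK$ and $n\ge cK^3$, (T1) gives the bound on $A_n-\frac12$. Similarly, $L^{-1/2}L_nL^{-1/2}$ is an average of independent positive semidefinite operators with mean $1$ and norm at most $CK^2$. So w.o.p.
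\[
\|L^{-1/2}L_nL^{-1/2}-1\|\le\gamma:=CK^{-1/2}\log^2K .
\]
In particular the cutoffs are inactive.

Condition on rotations for which this holds, and put $\mathcal D=L_n^{-1}-L^{-1}$. Then $\|\mathcal D\|\le C\gamma$ and $\mathcal DL_n\mathcal D\preceq C\gamma^2$. We have
\[
F(J)-\E\xi\xi^T-\eta H=\frac1n\sum_s\mathcal DW_s .
\]
The summands are conditionally independent and centered, and w.o.p.\ their norms are at most $C\gamma p/n$. The operator $\cC$ of the sum is at most $(C/n)\mathcal DL_n\mathcal D$. By \eqref{flat}, the matrix variance is at most $C\gamma^2\eta^2$. Thus (T1) bounds the sum by $C\gamma\eta\log^2K=o(\eta)$.

For the last claim, let $\mathcal U_sd=M_sd\,b_s^T$ and $\mathcal U=\frac1n\sum_s\mathcal U_s$. Expanding the square gives
\[
F(J+Pd)-F(J)-dd^T=L_n^{-1}\big(\mathcal Ud+(\mathcal Ud)^T\big).
\]
Regard the $\mathcal U_s$ as independent centered $p^2\times p$ matrices. We have $\mathcal U_s^*\mathcal U_s=\|b_s\|^2M_s^2$ and $\mathcal U_s\mathcal U_s^*B=M_s^2Bb_sb_s^T$. Both expectations have norm at most $CpK$, and $\|\mathcal U_s\|\le CK\sqrt p$ w.o.p. By (T1), $\|\mathcal U\|\le C\eta\sqrt K\log^2K$ w.o.p. \qed

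\section{The resolvent of $H$}\label{app:res}

Here we prove Proposition \ref{prop:res}. The sign of $\eta$ plays no role, so we treat only $H$. We add the images one at a time and compensate for each by a shift $\Xi/n$. The resolvent is then almost a martingale. Set
\[
\nu=\ve^{1/2},\qquad\Lambda=\ve^{-1/100}.
\]

\subsection{A weak norm}

For a deterministic symmetric matrix $A$, let $N(A)$ be the largest of the three seminorms
\[
\|n\E[YAY]\|,\qquad\max_j\sup_{\|u\|=1}\big(n\E\ip{x_j}{AYu}^2\big)^{1/2},\qquad\max_{i,j}\sup_R\big|\E[x_i^TAx_j\mid R]\big| .
\]
Let $N_*(A)$ be the least $\theta\ge\ve$ such that $n\E[YA^2Y]\preceq\theta^2$ and $\E[\|Ax_j\|^2\mid R]\le\theta^2$ for all $j$ and $R$.

\begin{lemma}\label{lem:N}
Let $A$ and $B$ be symmetric.
\begin{enumerate}
\item[(a)] $N(A)\le C\min\big(\|A\|,\ K^{-1}\|A\|_F,\ K^{-2}\|A\|_1\big)$.
\item[(b)] If $\|A\|\le\Lambda$, then $\|Ax_j\|\le2N_*(A)$ w.o.p., $N(A)\le CN_*(A)$, and $N(ABA)\le CN_*(A)^2\|B\|$.
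\item[(c)] $N_*(A)^2\le\ve^2+Cp^{-1}\sup_R\|AP^T\|_F^2$. If $A^2\preceq B$, then $N_*(A)^2\le\ve^2+N(B)$.
\item[(d)] There are at most $K^C$ linear maps $\cL$ into matrices of size at most $K^C$ such that $\max_\cL\|\cL(A)\|\le N(A)\le2\max_\cL\|\cL(A)\|$ for all $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows from Lemma \ref{lem:var} and the fact that $\|x_j\|\le2$ w.o.p. For unit vectors $y,u$ we have $n\E\ip y{Yu}^2\le C/p$ by \eqref{covY}. With \eqref{xcov} and \eqref{quad} this gives $N(yy^T)\le CK^{-2}$, and the third bound follows. For the second, split the eigenvalues of $A$ at modulus $\|A\|_F/K$. Apply the first bound to the small ones and the third to the large ones.

(b) The first claim is \eqref{quad} applied to $A^2$. The others follow from it and the Cauchy--Schwarz inequality.

(c) The first claim follows from \eqref{flat}, \eqref{covY}, \eqref{xcov}, and $\|A\|_F^2=2\E\|AP^T\|_F^2$. The second is immediate from the definitions.

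(d) For fixed $j$, the second seminorm is the operator norm of $u\mapsto\sqrt n\ip{x_j}{AYu}$. This map takes values in a fixed subspace of $L^2$ of dimension at most $p^3$. In the third seminorm, $\E[x_i^TAx_j\mid R]=\frac2p\sum_k\int\phi_i\phi_jA_{kk}(\alpha(\vp),\alpha(\vp))\,d\vp$ is a polynomial of degree at most $2K$ in $R$, so (T4) applies.
\end{proof}

\subsection{Adding one image}

\begin{lemma}\label{lem:step}
Let $G$ be deterministic with $0\prec G\preceq\Lambda$, $N_*(G)\le C$, and $N(G-g)\le2\nu$. Put $\delta=N(G-g)+\Lambda^2\ve$. On an event $\Omega$ that holds w.o.p., uniformly in $G$, we have $G^{-1}-Y\succ0$, and its inverse $G'$ satisfies
\[
G'=G+GTG,\qquad T=Y+YG'Y,\qquad\|G'\|\le C\Lambda^2,\qquad\|GTG\|\le C .
\]
Moreover,
\begin{equation}\label{step}
\|n\E[T;\Omega]-\Xi(g)\|\le C\delta,\qquad n\E[TG^2T;\Omega]\preceq C .
\end{equation}
These bounds persist if $\Omega$ is intersected with another event that holds w.o.p.
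\end{lemma}

\begin{proof}
Put $A=G-g$, and note that $\Lambda^3\delta\to0$. Let $\Omega\subset\Omega_0$ be the event on which $|x_i^TAx_j|\le\delta$ and $\|Gx_j\|\le C$ for all $i,j$. It holds w.o.p.\ by \eqref{quad} and Lemma \ref{lem:N}(b). On $\Omega$, Lemma \ref{lem:one} and \eqref{Ysize} give $\|YAY\|\le C\delta$.

Let $S=YQ$. Then $\|SAS\|\le C\delta$, so $\|(AS)^2\|\le C\Lambda\delta\le1/2$. Hence $1-AS$ has the inverse $(1+AS)(1-(AS)^2)^{-1}$, of norm at most $C\Lambda$. Since $1-GY=(1-AS)(1-gY)$, the matrix $G^{-1}-Y$ is invertible and $\|G'\|\le C\Lambda^2$. The same argument applies to $tY$ for $0\le t\le1$, so $G^{-1}-Y\succ0$ by continuity. With $T=Y(1-GY)^{-1}=S(1-AS)^{-1}$ we obtain the two stated identities, and also
\begin{equation}\label{Tid}
T-S=(1-SA)^{-1}SAS=SAS+SATAS .
\end{equation}
In particular $\|T-S\|\le C\Lambda\delta$ and $\|T\|\le C$. By \eqref{Q},
\begin{equation}\label{Sform}
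S=g^{-1}\sum_j\omega_jx_jx_j^T+O(\ve^2),\qquad Su=Yu+\sum_j\omega_j\ip{x_j}{Yu}x_j+O(\ve^2\|Yu\|),
\end{equation}
where $\sum|\omega_j|\le C$. The first formula and $\|Gx_j\|\le C$ give $\|GTG\|\le C$.

Fix a unit vector $u$, and write $|y|_\Omega=(n\E[\|y\|^2;\Omega])^{1/2}$. We have $|Yu|_\Omega\le C$. Insert the second formula of \eqref{Sform} and use the definitions of $N$, $N_*$, and $\Omega$. This gives
\begin{equation}\label{three}
\big|n\E[\ip{Su}{ASu};\Omega]\big|\le C\delta,\qquad|\ip{x_j}{ASu}|_\Omega\le C\delta,\qquad|GSu|_\Omega\le C .
\end{equation}
Let $y=ASu$, so that $|y|_\Omega\le C\Lambda$. By \eqref{Sform} and \eqref{three}, $|Sy|_\Omega\le C\delta$. By \eqref{Tid} and \eqref{Sform},
\[
|\ip y{Ty}|\le C\sum_j|\omega_j|\ip{x_j}y^2+C\ve^2\|y\|^2+C\Lambda^2\|Sy\|^2 .
\]
Hence $n\E[|\ip y{Ty}|;\Omega]\le C\Lambda^2(\delta^2+\ve^2)\le C\delta$. Now
\[
\ip u{(T-S)u}=\ip{Su}{ASu}+\ip y{Ty}.
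\]
Since $S=Y+gYQY$ and $\E Y=0$, the matrix $n\E[S;\Omega]$ equals $\Xi(g)$ up to a negligible error. This proves the first bound in \eqref{step}. The second follows from $|GTu|_\Omega\le|GSu|_\Omega+C\Lambda^2|Sy|_\Omega\le C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:res}}

\emph{Step 1: the processes.} We define $G_s$ by
\[
G_s^{-1}=z(g)-D-\Big(1-\frac sn\Big)\Xi(g)-\sum_{s'\le s}Y_{s'}1_{\Omega_{s'}},
\]
and $G_s^-$ by the same formula with $g^-=g-\nu$ in place of $g$. The events are chosen inductively. Put $\bar G_s=(G_s^{-1}+\Xi(g)/n)^{-1}$, and define $\bar G_s^-$ likewise. Then $\Omega_{s+1}$ is the intersection of the events of Lemma \ref{lem:step} for $(\bar G_s,g)$ and $(\bar G_s^-,g^-)$, applied to the $(s+1)$st image. We stop at the first time $\tau$ at which $s=n$ or one of the conditions
\begin{equation}\label{stop}
\|G_s\|\le\Lambda,\qquad N(G_s-g)\le\nu,\qquad N(G_s^--g^-)\le\nu
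\end{equation}
fails. We must check that Lemma \ref{lem:step} applies before time $\tau$.

Since $z'\le-c$ near $g$ and $0\preceq\Xi'\preceq C$, we have $c\nu\preceq(G_s^-)^{-1}-G_s^{-1}\preceq C\nu$. If $G_s\succ0$ and \eqref{stop} holds, monotonicity of the inverse and $\nu\Lambda\le1$ give
\[
0\prec G_s^-\preceq G_s,\qquad c\nu\,G_s^2\preceq G_s-G_s^-,\qquad c\nu\,(G_s^-)^2\preceq G_s-G_s^- .
\]
Also $N(G_s-G_s^-)\le C\nu$. So Lemma \ref{lem:N}(c) gives $N_*(G_s),N_*(G_s^-)\le C$; this is the purpose of the second process. We have $\bar G_s\preceq G_s$ and $\|\bar G_s-G_s\|\le C\Lambda^2/n$, and similarly for $G_s^-$. Thus Lemma \ref{lem:step} applies, and both processes remain positive definite up to and including time $\tau$.

At time $0$ we have $G_0-g=gG_0(D+\Xi(g)-\cR(g))$ and $\|G_0\|\le C$. Lemmas \ref{lem:Xi} and \ref{lem:N}(b),(c) give $N(G_0-g)\le C\ve$. The same holds for $G_0^--g^-$.

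\emph{Step 2: the weak norm stays small.} For $s<\tau$ abbreviate $\bar G=\bar G_s$ and $\Delta=\bar GT\bar G\,1_{\Omega_{s+1}}$, and let $\E_s$ be the conditional expectation given the first $s$ images. Then
\begin{equation}\label{incr}
G_{s+1}-G_s=(\Delta-\E_s\Delta)+\frac1n\bar G\big(n\E_s[T;\Omega_{s+1}]-\Xi\big)\bar G+O(\Lambda^3/n^2).
\end{equation}
By \eqref{step} and Lemma \ref{lem:N}(b), the last two terms have seminorm $N$ at most $\frac Cn\big(N(G_s-g)+\Lambda^2\ve\big)$.

For the martingale part, fix a map $\cL$ from Lemma \ref{lem:N}(d). Since $\|T\|_F\le C\Lambda^2$, Lemma \ref{lem:N}(a) gives $\|\cL(\Delta)\|\le C\Lambda^4/K$. To bound the variances, split $T=Y+YG'Y$. By \eqref{covY}, $\cC(\bar GY\bar G)\preceq C\Lambda^4/(np)$. The symmetric matrices have an orthonormal basis whose elements have nuclear norm at most $\sqrt2$. So by \eqref{flat} and Lemma \ref{lem:N}(a), the first part contributes at most
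\[
\frac{C\Lambda^4}{np}\,p^2K^{-4}\le\frac{C\Lambda^4}{nK}
\]
to each conditional variance. The matrix $\bar GYG'Y\bar G$ has nuclear norm at most $C\Lambda^4\eta^2$, so the second part contributes at most $C\Lambda^8\eta^4K^{-4}\le C\Lambda^8/(nK)$. By (T1), w.o.p.\ the martingale has seminorm at most $C\Lambda^4K^{-1/2}\log^2K\le\ve$ at all times up to $\tau$. The discrete Gr\"onwall inequality now gives
\[
\max_{s\le\tau}N(G_s-g)\le C\Lambda^2\ve<\nu .
\]
The same argument applies to $G^-_s$.

\emph{Step 3: the operator norm stays bounded.} For $j\ge2$ and exponents $m_i\ge0$ with sum $m$,
\begin{equation}\label{lines}
|\tr(\bar G^{m_1}\Delta\cdots\bar G^{m_j}\Delta)|\le\|\Delta\|^{j-2}\tr(\bar G^m\Delta^2).
\end{equation}
Indeed, allow complex exponents. By the three-lines theorem, the supremum of the left side over their imaginary parts is log-convex in their real parts. It thus suffices to treat real parts $(m,0,\dots,0)$, where \eqref{lines} is the Cauchy--Schwarz inequality.

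Fix an integer $k\ge2$. Lemma \ref{lem:step} gives $\|\Delta\|\le C$ and $\E_s\Delta^2\preceq C\bar G^2/n$. Expand $\tr G_{s+1}^k=\tr(\bar G+\Delta)^k$ and use \eqref{lines} to obtain
\[
\E_s\tr G_{s+1}^k\le\tr\bar G^k+k\tr\big(\bar G^{k+1}\E_s[T;\Omega_{s+1}]\big)+\frac{C_k}n(\tr\bar G^k+p).
\]
On the other hand, $G_s\succeq\bar G+\bar G\Xi\bar G/n$. By convexity, $\tr G_s^k\ge\tr\bar G^k+\frac kn\tr(\bar G^{k+1}\Xi)$. Subtracting and using \eqref{step} with $\Lambda\delta\le1$, we get
\[
\E_s\tr G_{s+1}^k\le\tr G_s^k+\frac{C_k}n(\tr G_s^k+p)\qquad(s<\tau).
\]
Hence $\E\tr G_\tau^k\le C_kp$ and $\mathbb P(\|G_\tau\|>\Lambda)\le C_kp\Lambda^{-k}$. As $k$ is arbitrary, $\|G_\tau\|\le\Lambda$ w.o.p.

\emph{Step 4: conclusion.} By Steps 2 and 3, $\tau=n$ w.o.p. All the events $\Omega_1,\dots,\Omega_n$ also occur w.o.p., and then $G_n=(z(g)-D-H)^{-1}\succ0$. Since $p^{-1}\tr A=\E\,x_0^TAx_0$, we have $|p^{-1}\tr G_n-g|\le\nu$.

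Finally, test \eqref{incr} against a unit vector $u$. The total drift is at most $C\Lambda^2\nu\to0$. With $y=\bar Gu$ we have $|u^T\Delta u|\le|\ip y{Yy}|+C\Lambda^2\|Yy\|^2$. By Lemma \ref{lem:one} and \eqref{quad}, $\|Yy\|\le C\ve^2\|y\|$ w.o.p. Together with \eqref{covY}, this bounds the total variance of the martingale by $C\Lambda^4/p+C\Lambda^8\ve^4\to0$. So $u^T(G_n-G_0)u\to0$ in probability. \qed

\section{Evaluating $\Xi$ for random eigenvolumes}\label{app:gen}

Here we prove Proposition \ref{prop:gen}. Let $v$ denote one of the eigenvolumes, with components $v_k=\Pi_kv$. The symbol $\E_v$ denotes expectation over $v$.

\emph{Step 1: uniform bounds.} For fixed $R$, the variable $\|Pv_k\|^2$ has mean $p_k/2p$ and standard deviation $O(K^{-3/2})$. For fixed $\alpha$, the variable $\sum_kv_k(\alpha)^2$ has mean $1/4\pi$ and standard deviation $O(K^{-1/2})$. By (T3) and (T4), w.o.p.
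\begin{equation}\label{vsup}
\sum_k\sup_R\|Pv_k\|^2\le2,\qquad\sup_\alpha\sum_kv_k(\alpha)^2\le1 .
\end{equation}
This proves (a).

\emph{Step 2: proof of (b).} Let $f,f'$ be fixed even polynomials. Then $\cT_f\cT_{f'}=\cT_{ff'}$ on the subspace where each $u_k$ has degree at most $k-\deg f'$. This subspace has codimension $O(K^2)$. Also $\tr\cT_{ff'}=\frac p{4\pi}\int ff'$. So $\ip{\cT_fv_i}{\cT_{f'}v_{i'}}$ has mean $\frac{\delta_{ii'}}{4\pi}\int ff'+o(1)$ and variance $O(1/p)$. By Lemma \ref{lem:Xi}, $\E_v\|(\Xi^{ee}-\cR(g))\cT_fv\|^2\le C\ve^2$. This proves (b).

\emph{Step 3: isolating the signal--noise term.} Define an operator from $V$ to square-integrable $V$-valued functions of $(R,e)$ by
\[
\cY_vu=p^{-1/2}L^{-1}(P^Te\,v^TM)\,u,\qquad\text{so that}\qquad\sqrt n\,Y^{e\xi}u=\sum_i\chi_i\cY_{v_i}u .
\]
The transposed term is small. Indeed, $\cC(Mv_ke^TP)\preceq\sup_R\|Pv_k\|^2\,L$. Since $L$ commutes with multiplication by $\Pi_k$, \eqref{flat} and \eqref{vsup} give, for unit $u$,
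\[
p^{-1}\E\|L^{-1}(Mv\,e^TP)u\|^2\le\frac Cp\sum_kp_k\sup_R\|Pv_k\|^2\le\frac CK .
\]
By this bound, \eqref{covY}, and \eqref{Ysize}, we may replace $Yu$ by $Y^{ee}u+Y^{e\xi}u$ and $Q$ by $Q^{ee}$ in $\ip u{\Xi u}$. The error is $o(1)$, uniformly in $u$. The cross term vanishes: under $e\mapsto-e$ the matrix $Y^{e\xi}$ changes sign, while $Y^{ee}$ and $\Omega_0$ do not. Therefore
\begin{equation}\label{split}
\ip u{(\Xi-\Xi^{ee})u}=\sum_it_i\,g\,\E[\ip{\cY_{v_i}u}{Q^{ee}\cY_{v_i}u};\Omega_0]+o(1).
\end{equation}

\emph{Step 4: replacing $L^{-1}$ by the filter.} By \eqref{sine}, this replacement turns $\cY_v$ into
\[
\widetilde\cY_vu=\sqrt2\sum_{j\in\mathbb Z}a_j\ip{\phi_jPv}{Pu}\,x_j .
\]
The difference $\Gamma_v=\cY_v-\widetilde\cY_v$ is given by
\[
\Gamma_vu=p^{-1/2}\sum_{k'}\int(\cE_{k',\vp'}u)\,v_{k'}(\alpha(\vp'))\,d\vp',\qquad
\cE_{k',\vp'}=\sum_k\int\cE^{kk'}(\alpha(\vp),\alpha(\vp'))\,e_k(d\vp).
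\]
It is linear in $v$, and its range lies in a fixed space of dimension at most $p^2$. We bound the two variances in (T2).

Given $R$, the covariance of $Pv$ is $PP^T/p\preceq CK^{-2}$. Hence $\E_v\cC(P^Te\,v^TM)\preceq CK^{-2}L$, and \eqref{flat} gives $\E_v\E\|\cY_vu\|^2\le CK^{-2}$ for unit $u$. The same bound for $\widetilde\cY_v$ follows directly from its formula. So $\|\E_v\Gamma_v^*\Gamma_v\|\le CK^{-2}$.

For the other variance, let $y=y(R,e)$ satisfy $\E\|y\|^2=1$. Define the image $J_u=J_u(R)$ by $(J_u)_k(\vp)=\E[\ip y{\cE_{k,\vp}u}\mid R]$. Then $\E\ip y{\Gamma_vu}=p^{-1/2}\ip{\E P^TJ_u}v$. Since $\E P^TP=\frac12$, we have $\|\E P^TJ_u\|^2\le\frac12\E\|J_u\|^2$. Sum over $u$ in an orthonormal basis, and use the Cauchy--Schwarz inequality and \eqref{filter}:
\[
\E_v\|\Gamma_v^*y\|^2\le\frac1{2p^2}\,\E\Big[\E[\|y\|^2\mid R]\sum_k\int\E[\|\cE_{k,\vp}\|_F^2\mid R]\,d\vp\Big]\le CK^{-1/4}.
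\]
By (T2), $\E_v\|\Gamma_v\|\to0$. We may thus replace $\cY$ by $\widetilde\cY$ in \eqref{split}.

\emph{Step 5: diagonalization.} Put $(u\cdot v)(\alpha)=\sum_ku_k(\alpha)v_k(\alpha)$, which is an even function. By \eqref{Q}, \eqref{vsup}, and \eqref{avg}, up to $o(1)$ uniformly in unit $u$,
\begin{align*}
g\,\E[\ip{\widetilde\cY_vu}{Q^{ee}\widetilde\cY_vu};\Omega_0]
&=2\sum_{j\in\mathbb Z}h_j\,\E\ip{\phi_jPv}{Pu}^2\\
&=\iint\frac{\sum_{j\in\mathbb Z}h_j\cos2jt}{\pi\sin t}\,(u\cdot v)(\alpha)\,(u\cdot v)(\beta)\,d\alpha\,d\beta ,
\end{align*}
where $t$ is the angle between $\alpha$ and $\beta$. By the Funk--Hecke formula, this kernel acts on harmonics of degree $\ell$ as multiplication by $2\sum_jh_j\int_0^\pi\mathsf P_\ell(\cos t)\cos2jt\,dt=4\pi\psi_\ell$. The double integral therefore equals
\[
\sum_{\ell,m}\psi_\ell\Big(\int f_{\ell m}\,(u\cdot v)\Big)^2=\sum_{\ell,m}\psi_\ell\ip u{\cT_{f_{\ell m}}v}^2 .
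\]
By \eqref{vsup}, $\|u\cdot v\|_{L^2(S^2)}\le1$. So the terms with $\ell>\ell_0$ sum to at most $4\pi\sup_{\ell>\ell_0}\psi_\ell$. This proves (c).

\emph{Step 6: the closed form.} Let $\tilde\kappa(w)=\sum_{|j|\le\ell/2}\pi_{\ell j}/(w^2-4j^2)$. From $\eta h_j=2/(w^2-4j^2)-a_j$ we get $\eta\psi_\ell=\tilde\kappa(w)-\tilde\kappa(1)$. The function $\tilde\kappa$ is rational in $w^2$, with at most simple poles at $0,2^2,\dots,\ell^2$, and it is asymptotic to $w^{-2}$ at infinity. For an odd positive integer $w$,
\[
2w\,\tilde\kappa(w)=\int_0^\pi\sin(wt)\,\mathsf P_\ell(\cos t)\,dt .
\]
This vanishes when $w<\ell$, because $\sin(wt)/\sin t$ is a polynomial of degree $w-1$ in $\cos t$. These poles and zeros identify $\tilde\kappa$ with the product \eqref{kappa}, and $\tilde\kappa(1)=1_{\ell=0}$. \qed

\section{The minimax lower bound}\label{app:fano}

Here we prove Proposition \ref{prop:minimax}. Let $m=\lceil e^{c_1p}\rceil$ for a small absolute constant $c_1$, and draw $2m$ independent $\mathcal N(0,p^{-1}\mathrm I_p)$ vectors. By a union bound, with probability tending to one all squared norms are at least $3/4$ and all pairwise inner products have modulus at most $1/4$. By \eqref{vsup} and Markov's inequality, with probability tending to one at least $m$ of the vectors satisfy $\sup_R\|Pv\|^2\le2$. Fix $m$ vectors with all these properties. Any two of them satisfy $\|vv^T-v'v'^T\|\ge1/2$.

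For each of them let $X=\pm\tau v$ with equal probabilities, where $\tau^2=c_2\eta$. Then $\Sigma_0=\tau^2vv^T$, and \eqref{energy} holds for large $K$. Given $R$, the $\chi^2$-divergence of the law of an image from that of pure noise is $\cosh(\tau^2\|Pv\|^2)-1$. The Kullback--Leibler divergence of the whole sample from pure noise is therefore at most
\[
n\log\cosh(2\tau^2)\le2n\tau^4=2c_2^2p .
\]
By Fano's inequality, any procedure misidentifies $v$ with average probability at least $1-(2c_2^2p+\log2)/(c_1p)$. This exceeds $1/2$ if $c_2$ is small and $K$ is large. An estimate within distance less than $\tau^2/4$ of $\Sigma_0$ identifies $v$, so the proposition holds with $c=c_2/4$. \qed

\end{document}
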